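# The price of choosing a log-rank kernel from blinded right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of an independence test is often tuned on the blinded data, that is, on the two marginal samples with their pairing removed. Without censoring this does not affect the level. We show that it does affect the level of the kernel log-rank test when censoring depends on the covariates. The outcome is governed by one number $\mathcal I$: the $\chi^2$-dependence between covariate and observed outcome among the subjects at risk, integrated against the cumulative hazard. If $\mathcal I=\infty$, a blinded choice can bring the type I error arbitrarily close to one. If $\mathcal I<\infty$, then under a mild condition we find the exact worst-case asymptotic level of tests based on suprema of weighted log-rank statistics, allowing arbitrary algorithms to learn the feature map. This level equals $\alpha$ if $\mathcal I=0$. Otherwise it lies strictly between $\alpha$ and one, and is $\alpha^{1-o(1)}$ as $\alpha\to0$.

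## 1 Introduction

In survival studies a lifetime is often known only to exceed a censoring time, and the censoring may depend on the covariates. One treatment arm may lose more patients than another, or be followed for a shorter period. The kernel log-rank test of Fernández, Gretton, Rindt and Sejdinovic [6] tests independence of lifetimes and covariates in this situation. It maximises a weighted log-rank statistic over the unit ball of a reproducing kernel Hilbert space, and is calibrated by a Wild Bootstrap.

The user has to choose the kernel. It is natural to do so after inspecting the *blinded data*: the list of observed times with their censoring indicators, and the list of covariates, without the pairing between them. The median heuristic is such a choice, and Appendix A.1 of [6] notes that the theory there does not directly cover it. For uncensored data the blinded sample can be used freely, since under the null all pairings of the two lists are equally likely. This fact underlies kernel learning without sample splitting [2] and adaptation of trials before unblinding [15]. We ask whether the same freedom exists for the kernel log-rank test and, if not, how large the type I error can become.

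One might expect no difficulty. Under the null, each death is a uniform draw from the risk set, whatever the censoring mechanism. However, later censoring times carry information about who remained at risk, and hence about who died. In this paper we measure that information exactly (Theorem 4.2). When it is infinite, the worst-case level is one. When it is finite, we determine the worst-case level (Theorem 5.1) and describe its size (Theorem 5.2). The upper bound needs no smoothness of the learned feature map and no bound on the complexity of the class from which it is selected.

The theory in [6, 7] concerns fixed kernels. The work closest to ours comes from adaptive trial design. Proschan and Hunsberger [16] computed the worst-case level after an unblinded change of sample size by maximising the conditional rejection probability, an idea we also use. Posch and Proschan [15] and Żebrowska, Posch and Magirr [17] showed that blinded adaptation can inflate the level when a secondary endpoint is affected by treatment; for unblinded survival trials see [13]. In our problem the primary outcome itself is the source of the leak, and the quantity being adapted is infinite-dimensional.

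The blinded data form a *broken sample* [1, 11]. Conditional means given a broken sample are expanded in [10], and fluctuations of related random permutations are studied in [4, 14]. We need such a limit theorem for scores that depend arbitrarily on the broken sample, and we prove it directly.

Section 2 fixes notation and Section 3 defines blinded tests. Section 4 studies the statistic given the blinded data. Section 5 contains the results on the level, and Section 6 gives examples. Proofs are in the appendices.

## 2 Notation

**Survival analysis notation.** The triples $(Z_i,C_i,X_i)$, $i\le n$, are i.i.d. They consist of a lifetime with continuous distribution function $F_Z$ and cumulative hazard $\Lambda$, a censoring time in $(0,\infty]$ which may have atoms, and a covariate in $\mathbb R^d$. We observe $X_i$ and $U_i=(T_i,\Delta_i)$, where $T_i=\min(Z_i,C_i)$ and $\Delta_i=1\{Z_i\le C_i\}$. We always work under the null hypothesis of [6], namely $Z\perp X$ and $Z\perp C\mid X$.

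Put $G(t|x)=\mathbb P(C\ge t\mid X=x)$, $G(t)=\mathbb P(C\ge t)$ and $y(t)=\mathbb P(T\ge t)$. Time integrals run over $\{y>0\}$. Let $\mu^t$ be the law of $X$ given $T\ge t$, and $\mu_u$ its law given $U=u$. The two population measures of [6] both equal
$$\nu(dt,dx)=G(t|x)\,dF_Z(t)\,dF_X(x)=\mu^t(dx)\,y(t)\,d\Lambda(t).$$
In particular $\mu_{(t,1)}=\mu^t$.

**Counting processes notation.** Let $Y_i(t)=1\{T_i\ge t\}$, $Y=\sum_iY_i$, $M_i(t)=\Delta_i1\{T_i\le t\}-\Lambda(t\wedge T_i)$ and $A_{ki}=Y_i(T_k)/Y(T_k)$. The Nelson–Aalen estimator satisfies $\widehat\Lambda(T_i)=\sum_k\Delta_kA_{ki}$. We write $\mathbb G_nf=n^{-1/2}\sum_i\{f(U_i,X_i)-\mathbb Ef\}$. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. Throughout, $0<\alpha<1/2$, and $K$ denotes a finite constant that may change from line to line.

## 3 Construction of blinded tests

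**Log-rank formulation.** For a weight $\omega(t,x)$ with values in a separable Hilbert space $\mathbb H$, define
$$S_n(\omega)=\frac1{\sqrt n}\sum_{k=1}^n\Delta_k\Big\{\omega(T_k,X_k)-\sum_{i=1}^nA_{ki}\,\omega(T_k,X_i)\Big\}.$$
The Wild Bootstrap version $S_n^W(\omega)$ multiplies the $n$ summands by independent random signs.

Fix a nonempty bounded set $\Omega\subset\mathbb H$ and let $\Gamma(h)=\sup_{e\in\Omega}\langle e,h\rangle$. For a feature map $\varphi$, the statistic $\Gamma(S_n(\varphi))$ is a supremum of weighted log-rank statistics. A singleton $\Omega$ gives a one-sided test, and a finite $\Omega$ gives a maximum test. If $\Omega$ is the unit ball, then $\Gamma(S_n(\varphi))^2$ is the kernel log-rank statistic $n\Psi_n^2$ of [6] for the kernel $\langle\varphi(\cdot),\varphi(\cdot)\rangle$.

**Blinded feature maps.** Let $\mathcal B_n$ be the $\sigma$-field generated by the unordered lists $\{U_i\}$ and $\{X_i\}$.

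**Definition 3.1.** A *blinded test* uses maps $\varphi_n:\mathbb R_+\times\mathbb R^d\to\mathbb H$ that depend measurably on $\mathcal B_n$. It rejects if $\Gamma(S_n(\varphi_n))>Q_n$, where $Q_n$ is the $(1-\alpha)$-quantile of $\Gamma(S_n^W(\varphi_n))$ given the data. We require that:

1. the maps $\varphi_n$ are uniformly bounded;
2. on each bounded set, their values lie in a compact subset of $\mathbb H$ that depends on neither $n$ nor the data;
3. the test does not degenerate, that is, $\lim_{c\downarrow0}\limsup_n\mathbb P(Q_n\le c)=0$.

It is a *blinded kernel test* if $\Omega$ is the unit ball.

Conditions 1 and 2 restrict only the range of $\varphi_n$. They allow arbitrary uniformly bounded real weights, and Gaussian kernels with bandwidths chosen from a compact subset of $(0,\infty)$. They also allow a Gaussian kernel applied to the output of an arbitrary network with values in a fixed cube, in the spirit of [12].

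For a fixed null distribution, let $\alpha^*$ be the supremum of $\limsup_n\mathbb P(\text{reject})$ over all blinded tests. Let $\alpha^*_{\rm ker}$ be the supremum over blinded kernel tests.

## 4 Asymptotic Analysis

**What the blinded data reveal.** For real $\omega\in L^2(\nu)$, put $\bar\omega(t)=\int\omega(t,x)\,\mu^t(dx)$ and
$$\psi_\omega=\int\{\omega(t,X)-\bar\omega(t)\}\,dM(t),\qquad\text{so that}\quad\mathbb E\psi_\omega^2=\int(\omega-\bar\omega)^2\,d\nu .$$
Here $M$ is the martingale of a single subject. These *scores* form a closed subspace $\mathcal S$ of $L^2(\mathbb P)$. We exclude the trivial case $\mathcal S=\{0\}$. Then $\mathcal S$ is infinite-dimensional, because $F_Z$ is continuous.

Let $\Pi$ be the orthogonal projection onto the closure of the additive functions $p(U)+q(X)$. Define the operator $0\le R\le I$ on $\mathcal S$ by
$$\langle\psi,R\psi'\rangle=\mathbb E[\Pi\psi\;\Pi\psi'].$$
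Thus $\langle\psi,R\psi\rangle$ is the part of the variance of a log-rank statistic that is explained by the two marginal samples.

Let $\chi^2(t)=\mathbb E[\chi^2(\mu_U\,\|\,\mu^t)\mid T\ge t]\in[0,\infty]$. This is the $\chi^2$-divergence between the law of $(U,X)$ among those at risk at $t$ and the product of its marginals. Define
$$\mathcal I=\int\chi^2(t)\,d\Lambda(t).$$

If $C\perp X$, then $\mathcal I=0$. The converse holds if $0<F_Z(t)<1$ for all $t>0$. Indeed, $\mathcal I=0$ then gives $\chi^2(t)=0$ along a sequence $t\downarrow0$, so $U\perp X$ and $G(t|X)=G(t)$.

**Assumption 4.1.** (a) $\theta:=\int\operatorname{ess\,inf}_xG(t|x)\,dF_Z(t)>0$. (b) $\chi^2(0)<\infty$.

Part (a) says that early deaths can be observed at every covariate value. Part (b) holds automatically if $X$ takes finitely many values.

**Theorem 4.2.** *For every orthonormal basis $(e_k)$ of $\mathcal S$,*
$$\sum_k\operatorname{Var}\big(\mathbb E[e_k\mid U]\big)=\mathcal I .$$
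*Under Assumption 4.1(a), $\mathcal I\le\operatorname{trace}R\le\mathcal I/\theta$.*

**Conditional null distribution.** For the upper bounds we refine the data. Using independent auxiliary randomness to split atoms, write $U=(t(V),\delta(V))$ and $X=x(X')$, with $V$ and $X'$ uniform on $[0,1]$. On $\{\Delta=1\}$ the variables $V$ and $T$ determine each other almost surely. We rename $X'$ as $X$, and let $\mathcal B_n$ be generated by $\{V_i\}$ and $\{X_i\}$.

This only enlarges $\mathcal B_n$, and it preserves the null hypothesis, $\theta$ and $\chi^2(t)$. The additional scores are orthogonal to all additive functions, and the projections of the old scores are unchanged. Hence $R$ is extended by zero.

Given an array $a_{ij}=a_n(V_i,X_j)$, define its *step function* on $[0,1]^2$ through the order statistics:
$$\tilde a(v,x)=a_n\big(V_{(\lceil nv\rceil)},X_{(\lceil nx\rceil)}\big).$$
Let $\tilde\varphi_n$ be the step function of $\Delta_i\varphi_n(T_i,X_j)$. Its restriction to $\{\delta(v)=1\}$ is a weight. Therefore $J_nh=\psi_{\langle h,\tilde\varphi_n\rangle}$ defines a $\mathcal B_n$-measurable Hilbert–Schmidt operator $J_n:\mathbb H\to\mathcal S$.

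If $\operatorname{trace}R<\infty$, put $m_n=\sum_k(\mathbb G_n\Pi e_k)\,e_k$. By the central limit theorem in Hilbert space, $m_n$ converges in law to $m\sim N(0,R)$. For a Hilbert–Schmidt operator $J:\mathbb H\to\mathcal S$ and $u\in\mathcal S$, write
$$\gamma_J=N(0,J^*J),\qquad\gamma_{J,u}=N\big(J^*u,\;J^*(I-R)J\big).$$

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $\mathcal I<\infty$. Let $\varphi_n$ satisfy conditions 1 and 2 of Definition 3.1. Then, for the Prokhorov distance $d$,*
$$d\big(\mathcal L(S_n(\varphi_n)\mid\mathcal B_n),\,\gamma_{J_n,m_n}\big)\overset{\mathbb P}\to0,\qquad d\big(\mathcal L(S_n^W(\varphi_n)\mid\text{data}),\,\gamma_{J_n}\big)\overset{\mathbb P}\to0 .$$
*The sequence of random laws $\gamma_{J_n}$ is tight.*

The bootstrap therefore ignores both the shift $m_n$ and the loss of variance $R$. For non-random $J$ the two effects cancel, since $\mathbb E\gamma_{J,m}=\gamma_J$. So a feature map that converges locally uniformly to a non-random limit does no harm. This is the case for the median heuristic when the population medians are unique and positive.

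## 5 Wild Bootstrap

**Worst-case level.** When $\operatorname{trace}R<\infty$, define
$$\beta(z,u)=\inf_v\frac{z-\langle v,u\rangle}{\sqrt{1-\langle v,Rv\rangle}},\qquad H(\alpha)=\mathbb E\,\bar\Phi\big(\beta(z_\alpha,m)\big),\qquad m\sim N(0,R).$$
The infimum is over unit vectors $v\in\mathcal S$ with $\langle v,Rv\rangle<1$. Our main result is the following.

**Theorem 5.1.**

1. *If $\mathcal I=\infty$, then $\alpha^*=\alpha^*_{\rm ker}=1$. Rank-one kernels chosen from the list $\{U_i\}$ alone suffice.*
2. *If $\mathcal I<\infty$ and Assumption 4.1 holds, then*
$$\alpha^*=H(\alpha)<1\qquad\text{and}\qquad H(\alpha/2)\le\alpha^*_{\rm ker}\le H(\alpha).$$
3. *In the setting of part 2, both levels equal $\alpha$ if $\mathcal I=0$, and both exceed $\alpha$ if $\mathcal I>0$.*

The lower bounds in parts 2 and 3 use a choice among finitely many fixed weights. They therefore also apply to weighted log-rank tests with the usual normal critical values.

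**Size of the inflation.**

**Theorem 5.2.** *In the setting of Theorem 5.1(2), let $r=\operatorname{trace}R$.*

1. *For every integer $k\ge1$ with $z_\alpha\ge\sqrt k+\sqrt r$,*
$$\alpha^*\le\exp\Big\{-\frac{(z_\alpha-\sqrt k-\sqrt r)^2}{2(1+r/k)}\Big\}.$$
*Consequently $\alpha^*=\alpha^{1-o(1)}$ as $\alpha\to0$.*
2. *As $r\to0$, with implied constants depending only on $\alpha$,*
$$\alpha^*=\alpha+\Phi'(z_\alpha)\,\mathbb E\|m\|+O(r),\qquad\alpha^*_{\rm ker}=\alpha+z_{\alpha/2}\Phi'(z_{\alpha/2})\,\mathbb E\lambda(m)+O(r^2).$$
*Here $\lambda(u)=\sup_{\|v\|=1}\{\langle v,u\rangle^2-\langle v,Rv\rangle\}$. Moreover $\sqrt{2r/\pi}\le\mathbb E\|m\|\le\sqrt r$ and $r/4\le\mathbb E\lambda(m)\le r$.*

By part 1 and Theorem 4.2, any known bound on $\mathcal I/\theta$ yields a corrected nominal level that protects every blinded test. By part 2, kernel tests are much less sensitive than one-sided tests to weak dependence of censoring on the covariates. Their excess level has order $r$ rather than $\sqrt r$.

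## 6 Examples

**Unequal follow-up.** Let $X$ be Bernoulli$(\pi)$. Let $C=c$ if $X=1$ and $C=c'\in(c,\infty]$ if $X=0$, where $0<F_Z(c)<1$. The outcome $U$ reveals $X$ if $T\ge c$, and says nothing about $X$ otherwise. Hence $\chi^2(t)=e^{\Lambda(t)-\Lambda(c)}$ for $t\le c$ and $\chi^2(t)=0$ afterwards, so $\mathcal I=F_Z(c)$.

The scores are $(X-\pi)f(T\wedge c)$ with $f$ centred. Their conditional means given $U$ are all multiples of one function, so $R$ has rank one. The score $(X-\pi)(1\{T\ge c\}-y(c))$ is itself additive, so the nonzero eigenvalue is one. Formula (5) below gives $\beta(z,m)=(z^2-\|m\|^2)^{1/2}$ for $\|m\|\le z$, and $-\infty$ otherwise. Therefore
$$\alpha^*=\alpha+\tfrac12e^{-z_\alpha^2/2}.$$
This is a counterpart of the value $\alpha+\frac14e^{-z_\alpha^2/2}$ in [16], here reached without unblinding. A one-sided test at nominal level $0.025$ has worst-case level $0.098$. For kernel tests at nominal level $0.05$, the worst case lies between $0.098$ and $0.18$.

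**Finitely many groups.** With $k$ groups, $\chi^2(t)\le k-1$. If follow-up ends at a time $\tau$ with $F_Z(\tau)<1$, then $\mathcal I\le(k-1)\Lambda(\tau)<\infty$.

Unlimited follow-up can give $\mathcal I=\infty$ even for two groups. Take exponential lifetimes, exponential censoring in one group and no censoring in the other. The squared correlation of $X$ and $\Delta$ among those at risk is then bounded away from zero, and hence so is $\chi^2(t)$.

**The null distributions simulated in [6].** In D.1 and D.2 of Appendix A.1 there, $Z$ is exponential with a rate $a$, and $C$ given $X$ is exponential with a rate $c(X)$. In both cases $\inf c>0$ and $a+2\inf c>\sup c$.

The $\chi^2$-divergence between the laws of $U$ under two censoring rates $c,c'$ is
$$\frac{(c-c')^2}{c'(a+2c-c')}.$$
By convexity and lack of memory,
$$\chi^2(t)\le K\operatorname{Var}(c(X)\mid T\ge t)=-K\,\frac d{dt}\mathbb E[c(X)\mid T\ge t].$$
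Thus $0<\mathcal I<\infty$ and Assumption 4.1 holds, so $\alpha<\alpha^*_{\rm ker}<1$.

In D.4, $C=1+X$ with $X$ uniform on $[-1,1]$. A censored time determines its covariate, so $\chi^2(t)=\infty$ for $t<2$, and $\alpha^*_{\rm ker}=1$.

## 7 Conclusions

Under covariate-dependent censoring, the blinded data are informative about log-rank statistics even when the null hypothesis holds. The number $\mathcal I$ separates the cases in which a blinded choice is free, has a bounded cost, or can invalidate the test completely.

These are worst-case results. The extremal rules are tailored to the null distribution, and rules that stabilise are harmless. Three questions remain open: the exact value of $\alpha^*_{\rm ker}$ beyond leading order, the case where $\mathcal I<\infty$ but Assumption 4.1 fails, and bandwidths that shrink with $n$, which Definition 3.1 excludes.

**Supplementary material.** Appendix A recalls known facts. Appendix B states auxiliary results, Appendix C proves the theorems, and Appendix D proves the auxiliary results.

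## A Preliminary results

### A.1 Fixed weights

For bounded non-random real weights, $S_n(\omega)=\mathbb G_n\psi_\omega+o_P(1)$. For finitely many such weights, the bootstrap vector converges in conditional law to the same normal limit.

These facts are standard [6, 8], and need no condition on the censoring. Indeed, let $\bar\omega_n(t)$ be the risk-set average of $\omega(t,X_i)$. Then
$$\int\mathbb E\big[Y(\bar\omega_n-\bar\omega)^2\big]\,d\Lambda\le\|\omega\|_\infty^2\int\mathbb P(Y>0)\,d\Lambda\le\|\omega\|_\infty^2(1+\log n).$$
So replacing $\bar\omega_n$ by $\bar\omega$ costs $O(n^{-1}\log n)$ in mean square, both in the martingale form of $S_n$ and in $S_n^W$.

### A.2 Gaussian measures

Let $\gamma$ be a centred Gaussian law on $\mathbb H$, and let $\Xi$ be a sequence of independent standard normal variables. We use the following facts [3, 5].

- **(G1)** (Ehrhard) For convex sets $A,B$ of positive measure and $0<s<1$, $\Phi^{-1}\gamma(sA+(1-s)B)\ge s\,\Phi^{-1}\gamma(A)+(1-s)\,\Phi^{-1}\gamma(B)$.
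- **(G2)** (Cameron–Martin and Neyman–Pearson) For a Borel set $A$, the function $h\mapsto\Phi^{-1}\mathbb P(\Xi+h\in A)$ on $\ell^2$ is either identically $\pm\infty$, or finite and 1-Lipschitz.
- **(G3)** (Anderson) If $A$ is convex and symmetric, then $\gamma(A+sh)$ is nonincreasing in $|s|$.
- **(G4)** If $f$ is $L$-Lipschitz, then $\mathbb P(f(\Xi)>\mathbb Ef(\Xi)+s)\le e^{-s^2/(2L^2)}$ for $s\ge0$.

Every ball centred at the origin has positive $\gamma$-measure. By (G1), the distribution function of $\Gamma$ under $\gamma$ is therefore continuous on $(0,\infty)$.

### A.3 Broken samples

Under Assumption 4.1, $(V,X)$ has a density $\xi\in L^2([0,1]^2)$. When $\delta(v)=1$ it equals $G(t(v)|x)/G(t(v))$. Hence $\xi\ge c_0>0$ on $D_0\times[0,1]$, for some set $D_0$ of positive measure.

The singular values $\sigma_j$ of $\xi-1$ are square summable. The largest is the maximal correlation $\sigma$ of $U$ and $X$, and $\sigma<1$ by Section C.1.

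Write $\xi_{ij}=\xi(V_i,X_j)$. Let $\mathbb Q$ be the law under which all $V_i$ and $X_j$ are independent. On $\mathcal B_n$ we have $d\mathbb P/d\mathbb Q=L_n:=\operatorname{per}(\xi_{ij})/n!$. As in [1, 10], expand
$$L_n=\sum_{l=0}^n\frac{(n-l)!}{n!}\sum_{|I|=|I'|=l}\operatorname{per}(\xi_{ij}-1)_{i\in I,\,j\in I'}.\tag{1}$$
Under $\mathbb Q$ the terms are orthogonal. Summing over cycle types, an $l\times l$ permanent in (1) has second moment $(l!)^2h_l$, where
$$\sum_lh_ls^l=\prod_j(1-s\sigma_j^2)^{-1}.$$
So level $l$ of (1) has second moment $h_l$, which decays geometrically. In particular $\sup_n\mathbb E_{\mathbb Q}L_n^2<\infty$. Consequently, $O_P$ and $o_P$ statements about $\mathcal B_n$-measurable quantities may be proved under $\mathbb Q$.

For example, the means $\rho_i=n^{-1}\sum_j\xi_{ij}$ and $\kappa_j=n^{-1}\sum_i\xi_{ij}$ satisfy
$$\sum_i(\rho_i-1)^2+\sum_j(\kappa_j-1)^2=O_P(1),\tag{2}$$
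since the left side has $\mathbb Q$-mean $2\chi^2(0)$.

## B Auxiliary results

In this appendix Assumption 4.1 holds and $\mathcal I<\infty$. The first lemma uses the step-function device of Hájek [9].

**Lemma B.1.**

1. *If $f\in L^2([0,1]^2)$, the step function of $f(V_i,X_j)$ converges to $f$ in $L^2$, in probability. The same holds for $f(V_i,V_j)$ if $f$ is bounded.*
2. *Let $g\in L^2([0,1]^3)$ satisfy $\int g(v';\cdot,\cdot)\,dv'=0$. The step function of the array $n^{-1/2}\sum_{i\ne k}g(V_i;V_k,X_j)$, indexed by $(k,j)$, differs from $n^{-1/2}\sum_ig(V_i;\cdot,\cdot)$ by $o_P(1)$ in $L^2$. Both are $O_P(1)$. The roles of $V$ and $X$ may be exchanged.*

An array $a_{ij}=a_n(V_i,X_j)$ is *blinded* if the function $a_n$ is determined by $\mathcal B_n$. Its values lie in a Hilbert space, which may vary with $n$. Put $\|a\|_n^2=n^{-2}\sum_{ij}\xi_{ij}\|a_{ij}\|^2$.

Let $p_i+q_j$, with $\sum_jq_j=0$, be the best additive approximation to $a$ in this norm, and let $a^\circ_{ij}=a_{ij}-p_i-q_j$. The normal equations say that $\xi_{ij}a^\circ_{ij}$ has zero row and column sums. Therefore
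$$n^{-1/2}\sum_ia_{ii}=S^\circ+\mathfrak m(a),\qquad S^\circ=n^{-1/2}\sum_ia^\circ_{ii},$$
where $\mathfrak m(a)$ is the $\mathcal B_n$-measurable quantity
$$\mathfrak m(a)=n^{-3/2}\sum_{ij}\xi_{ij}a_{ij}+n^{-1/2}\sum_i(1-\rho_i)p_i+n^{-1/2}\sum_j(1-\kappa_j)q_j.\tag{3}$$

**Proposition B.2.** *Consider blinded arrays with $\|a\|_\infty=O_P(\log n)$.*

1. *$\|p\|_\infty+\|q\|_\infty=O_P(1)\|a\|_\infty$, and $\|\tilde p\|_2+\|\tilde q\|_2\le K\|a\|_n+o_P(1)$.*
2. *For all $s,\varepsilon>0$, $\limsup_n\mathbb P(\|S^\circ\|>s\|a\|_n+\varepsilon)\le s^{-2}$.*
3. *$n^{-1}\sum_ia_{ii}-n^{-2}\sum_{ij}\xi_{ij}a_{ij}=o_P(1)$.*
4. *If $a$ is real and $\|a\|_\infty=O_P(1)$, then $\mathbb E[e^{\mathrm isS^\circ}\mid\mathcal B_n]-e^{-s^2\|a^\circ\|_n^2/2}=o_P(1)$ for every $s$.*

The log-rank statistic has this form. For a weight $\omega$ chosen from the blinded data, put
$$\omega_{ij}=\Delta_i\,\omega(T_i,X_j),\qquad a_{ij}=\omega_{ij}-\sum_kA_{ki}\omega_{kj},\qquad\eta_{kj}=\Delta_k\sum_iA_{ki}(\xi_{ij}-\xi_{kj}).$$
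These arrays are blinded, and
$$S_n(\omega)=n^{-1/2}\sum_ia_{ii},\qquad\sum_{ij}\xi_{ij}a_{ij}=-\sum_{kj}\omega_{kj}\eta_{kj}.\tag{4}$$

**Lemma B.3.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $\mathsf e(t,x)$ be bounded, non-random and nondecreasing in $t$, with $\mathbb E\,\mathsf e(T,X)^4\le\varepsilon'$. Then any blinded weights with $\|\omega\|\le\mathsf e$, and their operators $J_n$, satisfy*
$$\limsup_n\mathbb P\big(\|S_n(\omega)\|+\|S_n^W(\omega)\|+\|J_n\|_{\rm HS}>\varepsilon\big)\le\varepsilon.$$

**Lemma B.4.** *For $z>0$ and $u\in\mathcal S$,*
$$\beta(z,u)=\inf\big\{z\sqrt{1+\langle\ell,R\ell\rangle}-\langle\ell,u\rangle:\ \langle\ell,(I-R)\ell\rangle\le1\big\}.\tag{5}$$
*If $\mathcal K$ is closed and convex with $\gamma_J(\mathcal K)\ge\Phi(z)$, then $\gamma_{J,u}(\mathcal K)\ge\Phi(\beta(z',u))$ for all $0<z'<z$.*

**Lemma B.5.** *Let $\mathcal K$ be closed, convex and symmetric, with $\gamma_J(\mathcal K^c)\le\alpha$. Put $z=z_{\alpha/2}$ and $\epsilon=\|u\|^2+\operatorname{trace}R$. Then*
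$$\gamma_{J,u}(\mathcal K^c)\le\alpha+z\Phi'(z)\lambda(u)+O(\epsilon^2).$$
*If $\mathbb H=\mathbb R$, $J1=v$ is a unit vector and $\mathcal K=[-z,z]$, then*
$$\gamma_{J,u}(\mathcal K^c)=\alpha+z\Phi'(z)\{\langle v,u\rangle^2-\langle v,Rv\rangle\}+O(\epsilon^2).$$
*The implied constants are absolute.*

## C Main proofs

### C.1 Proof of Theorem 4.2

Let $u=(t,\delta)$. Since $\mu_{(t,1)}=\mu^t$, the jump term of $\psi_\omega$ has conditional mean zero given $U$. Hence, for bounded $\omega$,
$$\mathbb E[\psi_\omega\mid U=u]=-\int\omega\,d\varrho_u,\qquad\varrho_u(ds,dx)=1\{s\le t\}\,(\mu_u-\mu^s)(dx)\,d\Lambda(s).\tag{6}$$

Let $\mathcal W$ be the span of the indicators of a countable generating algebra. Gram–Schmidt gives an orthonormal basis $e_k=\psi_{\omega_k}$ with $\omega_k\in\mathcal W$. The sum in the theorem is a squared Hilbert–Schmidt norm, so we may use this basis.

For almost every $u$, $\sum_k\mathbb E[e_k\mid U=u]^2$ is the least $c\in[0,\infty]$ such that
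$$\Big(\int\omega\,d\varrho_u\Big)^2\le c\int(\omega-\bar\omega)^2\,d\nu\qquad\text{for all }\omega\in\mathcal W.$$
If $c<\infty$, the same inequality holds with $\int\omega^2d\nu$ on the right, and it extends to all bounded $\omega$. Then $\varrho_u$ has a $\nu$-density of squared norm at most $c$. Conversely, $c$ is at most the squared norm of such a density, because $\varrho_u$ annihilates functions of $s$ alone. Thus, whether finite or not,
$$\sum_k\mathbb E[e_k\mid U=u]^2=\int_0^t\chi^2(\mu_u\,\|\,\mu^s)\,\frac{d\Lambda(s)}{y(s)}.$$
Taking expectations gives $\mathcal I$.

Under Assumption 4.1(a), the laws of $U$ given $X=x$ share a common component of mass $\theta$. Conditioning on whether $U$ is drawn from this component gives
$$\operatorname{Var}\mathbb E[p(U)\mid X]\le(1-\theta)\operatorname{Var}p(U).$$
Hence $\sigma^2\le1-\theta$. When $\mathbb Eq=0$ we obtain
$$\|p+q\|^2\ge\theta\|p\|^2,\qquad\|p+q\|^2\ge(1-\sigma)(\|p\|^2+\|q\|^2).\tag{7}$$
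In particular the additive functions form a closed space.

Scores satisfy $\mathbb E[\psi\mid X]=0$, so $\langle\psi,p+q\rangle=\langle\mathbb E[\psi\mid U],p\rangle$. By (7),
$$\|\mathbb E[\psi\mid U]\|^2\le\|\Pi\psi\|^2\le\theta^{-1}\|\mathbb E[\psi\mid U]\|^2.$$
Summing over a basis completes the proof. ∎

### C.2 Proof of Theorem 4.3

*Step 1: reduction.* Choose $t^*$ with $y(t^*)>0$ and a bounded set $E$ of original covariate values, so that $\mathbb P(T>t^*\text{ or }X\notin E)$ is small. By condition 2, some finite-rank projection $P$ satisfies $\|\varphi_n-P\varphi_n\|\le\varepsilon$ on $[0,t^*]\times E$. The remainder $\varphi_n-1\{t\le t^*\}P\varphi_n$ has the envelope $\varepsilon+K1\{t>t^*\text{ or }x\notin E\}$.

By Lemma B.3 and $\|m_n\|=O_P(1)$, this remainder changes each of the four laws by an arbitrarily small amount in probability. The same approximation proves tightness of $\gamma_{J_n}$.

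In finite dimensions it suffices to compare characteristic functions, since the means are tight and the covariances bounded. We may therefore consider a bounded real blinded weight $\omega$ that vanishes for $t>t^*$. Put
$$D=\{v:\delta(v)=1,\ t(v)\le t^*\},\qquad\omega^*=\tilde\omega1_D,\qquad\psi=\psi_{\omega^*}.$$
By Lemma B.1 and boundedness, $\tilde\omega-\omega^*\to0$ in $L^2$ for both Lebesgue measure and $\nu$. In the population norms and conditional means below, $\omega^*$ is held fixed.

*Step 2: the variance.* We have $n/Y\to1/y$ uniformly on $[0,t^*]$. By Lemma B.1, the step function of $nA_{ki}1\{V_k\in D\}$ converges to
$$1_D(v')\,1\{t(v')\le t(v)\}/y(t(v')).$$
Writing $B\omega=\int\omega(s,X)\,dM(s)$, we get $\tilde a-B\omega^*\to0$ in $L^2$. Both functions are bounded by $O_P(1)$, so this also holds in $L^2(\mathbb P)$.

Since $\tilde\xi\to\xi$ in $L^2$, the normal equations show that the conditional means of $B\omega^*-\tilde p-\tilde q$, given $V$ and given $X$, tend to zero in $L^2$. Write $\Pi B\omega^*=p^*+q^*$ with $\mathbb Eq^*=0$. By (7), $\|\tilde p-p^*\|_2+\|\tilde q-q^*\|_2=o_P(1)$.

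The difference $B\omega^*-\psi=B\bar\omega^*$ is a function of $V$. Hence
$$\|a^\circ\|_n^2=\|\psi-\Pi\psi\|^2+o_P(1)=\langle\psi,(I-R)\psi\rangle+o_P(1).$$

*Step 3: the mean.* Define
$$g(v';v,x)=1_D(v)\,1\{t(v')\ge t(v)\}\,\frac{\xi(v',x)-\xi(v,x)}{y(t(v))}.$$
This function is square integrable. It integrates to zero in $v'$, because $\mu_{(t,1)}=\mu^t$. For $V_k\in D$,
$$\sqrt n\,\eta_{kj}=\frac{n\,y(T_k)}{Y(T_k)}\;n^{-1/2}\sum_{i\ne k}g(V_i;V_k,X_j).$$
Apply Lemma B.1(2) to $g$ and to $\xi-1$, and use (3), (4) and Step 2. Up to $o_P(1)$, $\mathfrak m(a)$ equals
$$-\frac1{\sqrt n}\sum_i\Big[\iint\omega^*\,g(V_i;\cdot,\cdot)+\int(\xi(v,X_i)-1)\,p^*(v)\,dv+\int(\xi(V_i,x)-1)\,q^*(x)\,dx\Big].\tag{8}$$

For non-random $\omega^*$, formula (6) shows that (8) is
$$\mathbb G_n\big(\mathbb E[\psi\mid V]-\mathbb E[p^*\mid X]-\mathbb E[q^*\mid V]\big).$$
Now $\mathbb E[B\omega^*\mid X]=0$ gives $\mathbb E[p^*\mid X]=-q^*$. Also $\Pi\psi=(p^*-B\bar\omega^*)+q^*$ gives $\mathbb E[\psi\mid V]-\mathbb E[q^*\mid V]=p^*-B\bar\omega^*$. So (8) equals $\mathbb G_n\Pi\psi=\langle m_n,\psi\rangle$ almost surely.

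For given data, both (8) and $\langle m_n,\psi\rangle$ are continuous linear functionals of $\omega^*\in L^2(D\times[0,1])$. By separability they almost surely agree for all $\omega^*$ at once. Thus $\mathfrak m(a)=\langle m_n,\psi\rangle+o_P(1)$. Proposition B.2(4) now gives the first assertion.

*Step 4: the bootstrap.* Apply Proposition B.2(3) to the array $(nA_{ki}\omega_{kj})_{k\le n}$. Its values lie in $\mathbb R^n$ with the root-mean-square norm, and we order the coordinates by $V_k$ so that it is blinded. In mean square over $k$, this and Step 3 give
$$\sum_iA_{ki}\omega_{ki}=n^{-1}\sum_j\omega_{kj}(\xi_{kj}+\eta_{kj})+o_P(1)=c_k+o_P(1),\qquad c_k=n^{-1}\sum_j\omega_{kj}\xi_{kj}.$$
A second application, to the array $(\omega_{ij}-c_i)^2$, shows that the bootstrap variance equals
$$\iint(\tilde\omega-\tilde c)^2\,\tilde\xi+o_P(1)=\|\psi\|^2+o_P(1).$$
The bootstrap summands are $O(n^{-1/2})$, so Lindeberg's theorem gives the second assertion. ∎

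### C.3 Proof of Theorem 5.1

*Part 1.* Take the basis $e_j=\psi_{\omega_j}$ from Section C.1, and fix a large $k$. Let $b_n=(\mathbb G_n\mathbb E[e_j\mid U])_{j\le k}$, which depends only on $\{U_i\}$. Use the real feature map $\varphi_n=\sum_{j\le k}b_{nj}\omega_j/|b_n|$, or $\omega_1$ if $b_n=0$.

By Section A.1, $Q_n\to z_{\alpha/2}$. Moreover $S_n(\varphi_n)$ converges in law to $|b|+\langle b/|b|,b'\rangle$, where $b$ and $b'$ are independent centred normal vectors with covariances at most $I$. The second term has variance at most one.

By Theorem 4.2, $\mathbb E|b|^2\to\infty$ as $k\to\infty$, while $\operatorname{Var}|b|^2\le2\,\mathbb E|b|^2$. Hence the limiting rejection probability tends to one.

*Lower bounds in part 2.* Let $\mathcal R$ be $(z_\alpha,\infty)$, or the complement of $[-z_{\alpha/2},z_{\alpha/2}]$ for kernel tests. For a unit score $v$ with $\langle v,Rv\rangle<1$ and a standard normal $\zeta$, set
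$$\pi_v(s)=\mathbb P\big(s+\sqrt{1-\langle v,Rv\rangle}\,\zeta\in\mathcal R\big).$$
Choose a dense sequence of such scores $v_j=\psi_{\omega_j}$ with bounded weights. The vector $(\mathbb G_n\Pi v_j)_{j\le k}$ is blinded, and converges in law to $(\langle v_j,m\rangle)_{j\le k}$.

Select an index $j\le k$ that maximises $\pi_{v_j}(\mathbb G_n\Pi v_j)$ to within $\varepsilon$, and test with the weight $\omega_j$. The selection can be made constant on the cells of a grid whose boundaries have limiting probability zero. Each $v_j-\Pi v_j$ is orthogonal to every $\Pi v_l$. By Section A.1, the limiting level is therefore at least $\mathbb E\max_{j\le k}\pi_{v_j}(\langle v_j,m\rangle)-\varepsilon$.

Letting $k\to\infty$ and $\varepsilon\to0$ gives the lower bound
$$\mathbb E\sup_v\pi_v(\langle v,m\rangle).\tag{9}$$
This equals $H(\alpha)$ in the one-sided case, and is at least $H(\alpha/2)$ in the two-sided case.

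*Upper bound in part 2.* Fix $\alpha'\in(\alpha,1/2)$. Outside an event of arbitrarily small limiting probability, $Q_n\ge c$ for some $c>0$, and $\gamma_{J_n}$ lies in a fixed weakly compact family of centred Gaussian laws. By Section A.2 and compactness, there is $\varepsilon>0$ such that
$$\gamma(|\Gamma-t|\le\varepsilon)\le(\alpha'-\alpha)/2$$
for all $\gamma$ in this family and all $t\ge c$.

Since $\Gamma$ is Lipschitz, Theorem 4.3 gives $\gamma_{J_n}(\Gamma>Q_n+\varepsilon)\le\alpha+o_P(1)$. Let $Q_n'$ be the $(1-\alpha')$-quantile of $\Gamma$ under $\gamma_{J_n}$. It follows that $Q_n\ge Q_n'+\varepsilon$, outside the exceptional event and an event of vanishing probability.

The set $\mathcal K_n=\{\Gamma\le Q_n'\}$ is closed, convex and determined by $\mathcal B_n$. Applying Theorem 4.3 again,
$$\limsup_n\mathbb P(\text{reject})\le\limsup_n\mathbb E\,\gamma_{J_n,m_n}(\mathcal K_n^c),\qquad\text{where }\gamma_{J_n}(\mathcal K_n^c)\le\alpha'.\tag{10}$$

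On the constraint set in (5) we have $\|\ell\|^2\le1+\langle\ell,R\ell\rangle$. Hence $\beta(z,u')\ge\beta(z-\|u-u'\|,u)$ when $\|u-u'\|<z$. Use Lemma B.4 and an almost surely convergent representation of $m_n\Rightarrow m$, and let $\alpha'\downarrow\alpha$. This gives
$$\alpha^*\le\mathbb E\,\bar\Phi(\beta(z,m))\qquad\text{for every }0<z<z_\alpha.$$

Let $P_1$ be the projection onto $\ker(I-R)$. Since $R$ is compact, (5) shows that $\beta(z,m)$ is finite for $z>\|P_1m\|$ and equals $-\infty$ for $z<\|P_1m\|$. It is concave in $z$, and so it is almost surely continuous at $z_\alpha$. Hence $\alpha^*\le H(\alpha)$.

Finally, $\beta(z_\alpha,m)\ge0$ on the event $\{\|m\|\le z_\alpha\}$, which has positive probability. So $H(\alpha)<1$.

*Part 3.* Along an orthonormal sequence of scores $v$, we have $\pi_v(\langle v,m\rangle)\to\alpha$. So the supremum in (9) is always at least $\alpha$.

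If $\mathcal I=0$, then $R=0$ and $H(\alpha)=\alpha$. If $\mathcal I>0$, choose a unit $v$ with $0<\langle v,Rv\rangle<1$. Then $\pi_v(\langle v,m\rangle)$ is non-constant with mean $\alpha$. Hence (9) is at least $\mathbb E\max\{\alpha,\pi_v(\langle v,m\rangle)\}>\alpha$. ∎

### C.4 Proof of Theorem 5.2

Work in an eigenbasis of $R$, listing first the $k-1$ largest eigenvalues $r_j$. All the others are at most $r/k$. Write $m_j=\sqrt{r_j}\,\zeta_j$, and let $\zeta_j'$ and $\zeta''$ be further independent standard normal variables.

Given $m$, the variable $\langle v,m\rangle+\sqrt{1-\langle v,Rv\rangle}\,\zeta$ has the law of
$$\sum_{j<k}v_j\big(m_j+\sqrt{1-r_j}\,\zeta_j'\big)+s\zeta''+\sum_{j\ge k}v_jm_j,\qquad\text{for some }s^2\le\sum_{j\ge k}v_j^2.$$
By Cauchy–Schwarz, for every unit $v$ this is at most
$$\Big\{\sum_{j<k}\big(m_j+\sqrt{1-r_j}\,\zeta_j'\big)^2+\zeta''^2\Big\}^{1/2}+\Big\{\sum_{j\ge k}m_j^2\Big\}^{1/2}.$$
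So $H(\alpha)$ is at most the probability that this bound exceeds $z_\alpha$. The bound is a $\sqrt{1+r/k}$-Lipschitz function of independent standard normal variables, with mean at most $\sqrt k+\sqrt r$. Now (G4) gives the inequality in part 1. The exponent follows by letting $\alpha\to0$ and then $k\to\infty$, since $\alpha^*\ge\alpha$.

For part 2, suppose $\|m\|\le z_\alpha$ and $r<1$. Then
$$z_\alpha-\|m\|\le\beta(z_\alpha,m)\le(z_\alpha-\|m\|)/\sqrt{1-r}.$$
Also $\mathbb P(\|m\|>z_\alpha)\le r/z_\alpha^2$. Taylor's formula gives the expansion of $\alpha^*$.

For kernel tests, the sets $\mathcal K_n$ in (10) are symmetric. The first statement of Lemma B.5, truncated at one, bounds the integrand in (10) by a bounded continuous function of $m_n$. Letting $n\to\infty$ and $\alpha'\downarrow\alpha$ gives the upper bound for $\alpha^*_{\rm ker}$. The second statement and (9) give the lower bound. Both errors are $O(r^2)$, because $\mathbb E\|m\|^4\le3r^2$.

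Jensen's inequality gives $\mathbb E\|m\|\le\sqrt r$ and $\|m\|\ge r^{-1/2}\sum_jr_j|\zeta_j|$. Finally, with $r_1$ the largest eigenvalue,
$$\max\{\|m\|^2-r_1,\ r_1(\zeta_1^2-1)_+\}\le\lambda(m)\le\|m\|^2 .$$
Since $\mathbb E(\zeta_1^2-1)_+=2\Phi'(1)>1/3$, we get $r/4\le\mathbb E\lambda(m)\le r$. ∎

## D Proofs of auxiliary results

### D.1 Proof of Lemma B.1

Work under $\mathbb Q$. Part 1 holds for continuous $f$, because the order statistics converge uniformly. It extends by density, since $\mathbb E\|\tilde f\|_2^2=\|f\|_2^2$. For $f(V_i,V_j)$, the diagonal adds only $O(1/n)$.

Part 2 holds for finite sums of products $g_1(v')g_2(v,x)$, with $g_1$ bounded and centred and $g_2$ continuous. It extends by density, since both random functions have mean squared norm at most $\|g\|_2^2$. ∎

### D.2 Proof of Proposition B.2

*Step 1: the additive part.* By the normal equations, $p_i$ is a weighted average of $a_{ij}-q_j$ over $j$. Likewise $q_j$ is an average of $a_{ij}-p_i$ with weights $\xi_{ij}/(n\kappa_j)$. The latter weights share, across all $j$, a common part of mass
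$$\theta_n=\frac{c_0\,\#\{i:V_i\in D_0\}}{n\max_j\kappa_j},$$
and $1/\theta_n=O_P(1)$ by (2). Hence
$$\operatorname{diam}p\le2\|a\|_\infty+\operatorname{diam}q,\qquad\operatorname{diam}q\le2\|a\|_\infty+(1-\theta_n)\operatorname{diam}p.$$
Together with $\sum_jq_j=0$, this proves the first bound. It also shows that $(p,q)$ is unique with probability tending to one.

Expanding the square and using (2) and (7),
$$\|a\|_n^2\ge\|p+q\|_n^2\ge(1-\sigma-\|\tilde\xi-\xi\|_2)(\|\tilde p\|_2^2+\|\tilde q\|_2^2)-O_P(n^{-1/2}\log^2n).$$
Lemma B.1 now gives the second bound.

*Step 2: conditional means.* Let $L^{ij}$ be $L_{n-1}$ computed without $V_i$ and $X_j$. Given $\mathcal B_n$, a pairing has probability proportional to the product of its entries $\xi_{ij}$. So every blinded array $b$ satisfies
$$\mathbb E\Big[\sum_ib_{ii}\,\Big|\,\mathcal B_n\Big]=\frac1{nL_n}\sum_{ij}b_{ij}\xi_{ij}L^{ij}.\tag{11}$$

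Decompose $L^{ij}=\bar L+L^{i\cdot}+L^{\cdot j}+E^{ij}$ into its grand mean, row effects, column effects and interactions. Put
$$\Theta^2=\bar L^2+\sum_i(L^{i\cdot})^2+\sum_j(L^{\cdot j})^2+\sum_{ij}(E^{ij})^2.$$
In the expansion (1) of $L_{n-1}$, a given row occurs in a fraction $l/(n-1)$ of the terms at level $l$, and likewise for a column. Hence, for $i\ne i'$ and $j\ne j'$,
$$\mathbb E_{\mathbb Q}(L^{ij}-L^{i'j})^2\le\frac{2\sum_llh_l}{n-1},\qquad\mathbb E_{\mathbb Q}(L^{ij}-L^{i'j}-L^{ij'}+L^{i'j'})^2\le\frac{4\sum_ll^2h_l}{(n-1)^2}.$$
The effects and interactions are averages of such differences. Therefore $\mathbb E_{\mathbb Q}\Theta^2\le K$ uniformly in $n$, and
$$\mathbb E_{\mathbb P}[\Theta/L_n]\le\mathbb E_{\mathbb Q}\Theta\le K.\tag{12}$$

We have $n^{-2}\sum_{ij}(L^{ij}-\bar L)^2\le\Theta^2/n$ and $n^{-2}\sum_{ij}\xi_{ij}^2=O_P(1)$. By Cauchy–Schwarz, replacing $L^{ij}$ by $\bar L$ in (11) costs $O_P(\sqrt n\|b\|_\infty)$. The case $b=1$ gives $\bar L/L_n=1+O_P(n^{-1/2})$. Taking $b_{ij}=\|a^\circ_{ij}\|^2$ and writing $s_n^2=n^{-1}\sum_i\|a^\circ_{ii}\|^2$, we obtain
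$$\mathbb E[s_n^2\mid\mathcal B_n]=\|a^\circ\|_n^2+o_P(1).\tag{13}$$

*Step 3: random blocks.* Assign the subjects independently and uniformly to $k=\lceil n^{1/6}\rceil$ blocks $I_1,\dots,I_k$. With probability tending to one, every block has at least $n/(2k)$ members.

Let $\mathcal G\supset\mathcal B_n$ be generated by the assignment and by the blinded data of each block. Given $\mathcal G$, the sums $S_b=n^{-1/2}\sum_{i\in I_b}a^\circ_{ii}$ are independent. We show that their conditional means $\bar S_b$ are negligible.

Put $w_{ij}=\xi_{ij}a^\circ_{ij}$. Apply (11) within block $b$, and then Cauchy–Schwarz. This gives
$$\|\bar S_b\|\le\frac{\Theta_b'\,\Upsilon_b}{\sqrt n\,|I_b|}.$$
Here $\Theta_b'$ is the ratio $\Theta/L$ of the block, so $\mathbb E\Theta_b'\le K$ by (12). With all indices in $I_b$,
$$\Upsilon_b^2=\Big\|\sum_{ij}w_{ij}\Big\|^2+\sum_i\Big\|\sum_jw_{ij}\Big\|^2+\sum_j\Big\|\sum_iw_{ij}\Big\|^2+\sum_{ij}\|w_{ij}\|^2.$$

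The full array $w$ has zero row and column sums. Inside each norm we may therefore replace the indicators $1\{i\in I_b\}$ of the summed indices by the independent centred variables $1\{i\in I_b\}-1/k$. It follows that
$$\mathbb E[\Upsilon_b^2\mid\text{data}]\le K\|a^\circ\|_\infty^2\Big\{\Big(\sum_{i\le n}\xi_{ii}\Big)^2+\sum_{i\ne j}\xi_{ij}^2\Big\}=O_P(n^2\log^2n),$$
where we used $\mathbb E_{\mathbb P}\,\xi_{11}=\mathbb E_{\mathbb P}\,\xi_{12}^2=\|\xi\|_2^2$. Thus $\max_b\Upsilon_b=O_P(\sqrt k\,n\log n)$ and $\sum_b\Theta_b'=O_P(k)$. Hence
$$\sum_b\|\bar S_b\|=O_P(k^{5/2}n^{-1/2}\log n)=o_P(1).\tag{14}$$

*Step 4: second moments.* Let
$$\Sigma=\sum_b\|S_b-S^\circ/k\|^2=\frac1n\sum_{ij}\langle a^\circ_{ii},a^\circ_{jj}\rangle\big(1\{i,j\text{ share a block}\}-1/k\big),$$
and let $\mathcal V=\sum_b\mathbb E[\|S_b-\bar S_b\|^2\mid\mathcal G]$. Conditioning in two ways,
$$\mathbb E[\Sigma\mid\text{data}]=(1-\tfrac1k)s_n^2,\qquad\mathbb E[\Sigma\mid\mathcal G]=(1-\tfrac1k)\mathcal V+\sum_b\Big\|\bar S_b-\frac1k\sum_{b'}\bar S_{b'}\Big\|^2.\tag{15}$$
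By conditional independence, (15) and (13),
$$\mathbb E\Big[\big\|S^\circ-\textstyle\sum_b\bar S_b\big\|^2\,\Big|\,\mathcal B_n\Big]=\mathbb E[\mathcal V\mid\mathcal B_n]\le\|a\|_n^2+o_P(1).$$
Chebyshev's inequality and (14) give part 2. Part 3 follows from parts 1 and 2, together with (2) and (3).

*Step 5: normality.* By localising on events in $\mathcal B_n$, we may assume $\|a^\circ\|_\infty\le K$. The indicators in $\Sigma$ are uncorrelated for distinct unordered pairs, so $\operatorname{Var}(\Sigma\mid\text{data})=O(1/k)$.

Part 3, applied to $(a^\circ)^2$, and boundedness give $s_n^2-\|a^\circ\|_n^2\to0$ in $L^1$. Hence $\Sigma-\|a^\circ\|_n^2\to0$ in $L^1$. By (14) and (15), $\mathcal V=\|a^\circ\|_n^2+o_P(1)$.

Given the data, $S_b-S_{b'}$ is a sum of independent centred terms for $b\ne b'$, with fourth moment $O(k^{-2})$. Conditional independence given $\mathcal G$ and Jensen's inequality give
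$$\mathbb E(S_b-\bar S_b)^4\le16\,\mathbb E(S_b-S_{b'})^4.$$
So $\sum_b\mathbb E(S_b-\bar S_b)^4\to0$. Lyapunov's theorem, applied given $\mathcal G$, and (14) prove part 4 with $\mathcal G$ in place of $\mathcal B_n$. Conditioning on $\mathcal B_n$ finishes the proof. ∎

### D.3 Proof of Lemma B.3

Write $\mathsf e_{ij}=\mathsf e(T_i,X_j)$. Monotonicity of $\mathsf e$ gives $\|a_{ij}\|\le\mathsf e_{ij}(1+\widehat\Lambda(T_i))$. At the $l$-th largest observed time, $\widehat\Lambda\le1+\log(n/l)$. Hence $\|a\|_\infty=O(\log n)$ and $n^{-1}\sum_i(1+\widehat\Lambda(T_i))^4\le K$.

By Lemma B.1, $n^{-2}\sum_{ij}\xi_{ij}\mathsf e_{ij}^4\to\mathbb E\,\mathsf e^4$. Cauchy–Schwarz and (2) then give
$$\|a\|_n^4+\|\omega\|_n^4\le K\varepsilon'+o_P(1).$$
Proposition B.2 and (2) therefore control $S^\circ$ and the last two terms of (3).

By (4), the first term of (3) has norm at most
$$\|\omega\|_n\Big(n^{-1}\sum_{kj}\eta_{kj}^2/\xi_{kj}\Big)^{1/2},$$
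with $0/0=0$. Under $\mathbb Q$, condition on a death at $T_k=t$ and on the size $Y$ of its risk set. The other $Y-1$ members are i.i.d. given that they are at risk. So $\eta_{kj}^2/\xi_{kj}$ has conditional mean $\chi^2(t)(Y-1)/Y^2$. Since $\mathbb E[1/Y\mid T_k=t]\le1/(ny(t))$,
$$\mathbb E_{\mathbb Q}\Big[n^{-1}\sum_{kj}\eta_{kj}^2/\xi_{kj}\Big]\le n\int\frac{\chi^2(t)}{n\,y(t)}\,y(t)\,d\Lambda(t)=\mathcal I .$$
This controls $S_n(\omega)$. Finally,
$$\mathbb E[\|S_n^W(\omega)\|^2\mid\text{data}]\le\frac2n\sum_i(1+\widehat\Lambda(T_i))\,\mathsf e_{ii}^2,\qquad\|J_n\|_{\rm HS}^2\le\iint\tilde{\mathsf e}^{\,2}\xi .$$
Both right-hand sides are at most $K\sqrt{\varepsilon'}+o_P(1)$. ∎

### D.4 Proof of Lemma B.4

When the constraint in (5) is an equality, $1+\langle\ell,R\ell\rangle=\|\ell\|^2$. The substitution $v=\ell/\|\ell\|$ then gives the definition of $\beta$. If the inequality is strict, add to $\ell$ a suitable multiple of $e_j$ to make it an equality, where $(e_j)$ is orthonormal. As $j\to\infty$ the objective converges to its value at $\ell$, because $R$ is compact. This proves (5).

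Fix $0<s<1$. Identify $\mathcal S$ with $\ell^2$, and define
$$f(u)=\Phi^{-1}\,\mathbb P\big(J^*\{u+(I-sR)^{1/2}\Xi\}\in\mathcal K\big).$$
For $m'\sim N(0,sR)$ we have $\mathbb E\Phi(f(m'))=\gamma_J(\mathcal K)>0$. By (G2), either $f\equiv+\infty$, or $f$ is finite with
$$|f(u)-f(u')|\le\|(I-sR)^{-1/2}(u-u')\|.$$

In the finite case $f$ is concave by (G1). It has a supergradient $-\ell$ at $u$, and the Lipschitz bound forces $\langle\ell,(I-sR)\ell\rangle\le1$. Hence
$$\Phi(z)\le\mathbb E\,\Phi\big(f(u)-\langle\ell,m'-u\rangle\big)=\Phi\Big(\frac{f(u)+\langle\ell,u\rangle}{\sqrt{1+s\langle\ell,R\ell\rangle}}\Big).$$
In both cases (5) gives $f(u)\ge\beta(z\sqrt s,u)$.

As $s\uparrow1$, the Gaussian law defining $f(u)$ converges weakly to $\gamma_{J,u}$. Since $\mathcal K$ is closed, the portmanteau theorem gives the claim. ∎

### D.5 Proof of Lemma B.5

We may assume $\epsilon\le1/2$, since otherwise both statements are trivial. Work in an eigenbasis of $R$. Let $\mathsf L$ be the density of the mixture $\frac12N(u,I-R)+\frac12N(-u,I-R)$ with respect to the law of $\Xi$. By symmetry of $\mathcal K$,
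$$\gamma_{J,u}(\mathcal K^c)=\mathbb E[\mathsf L\,1\{J^*\Xi\notin\mathcal K\}].$$
Put $D_u=u\otimes u-R$. Integrating coordinate by coordinate,
$$\mathbb E\mathsf L^2=\frac{e^{-\langle u,R(I-R^2)^{-1}u\rangle}\cosh\langle u,(I-R^2)^{-1}u\rangle}{\det(I-R^2)^{1/2}}=1+\tfrac12\|D_u\|_{\rm HS}^2+O(\epsilon^4).$$

Let $(d_j,v_j)$ be the eigenpairs of $D_u$. The projection of $\mathsf L$ onto the Hermite polynomials of degree two is $\frac12\sum_jd_j(\langle v_j,\Xi\rangle^2-1)$. Its squared norm is $\frac12\|D_u\|_{\rm HS}^2$, so the rest of $\mathsf L-1$ has norm $O(\epsilon^2)$. With $a=\gamma_J(\mathcal K^c)$, this gives
$$\gamma_{J,u}(\mathcal K^c)=a+\tfrac12\sum_jd_j\,\mathbb E\big[(\langle v_j,\Xi\rangle^2-1)\,1\{J^*\Xi\notin\mathcal K\}\big]+O(\epsilon^2).$$

For the event $\{|\langle v,\Xi\rangle|>z\}$, the $j$-th expectation equals $2z\Phi'(z)\langle v_j,v\rangle^2$. This proves the second statement.

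In general, each expectation is nonnegative. Indeed, by (G3) the probability that $J^*\Xi\notin\mathcal K$, given $\langle v_j,\Xi\rangle$, increases with $|\langle v_j,\Xi\rangle|$. By the Neyman–Pearson lemma, each expectation is at most $2z_{a/2}\Phi'(z_{a/2})$.

At most one $d_j$ is positive, and that one equals $\lambda(u)\le1/2$. Thus
$$\gamma_{J,u}(\mathcal K^c)\le a+\lambda(u)\,z_{a/2}\Phi'(z_{a/2})+O(\epsilon^2).$$
The main term has derivative $1+\lambda(u)(z_{a/2}^2-1)/2>0$ in $a$, so we may replace $a$ by $\alpha$. ∎
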